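\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{MaxWeight and MaxMetropolis:\\ A Sum of Squares Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous agents can reach consensus, and even average consensus, over a
changing network by remembering the largest degree they have had.
Charron-Bost and Lambein-Monette built the MaxWeight and MaxMetropolis
algorithms on this idea. They proved by spectral methods that both converge in
$O(n^4\log(n/\eps))$ synchronous rounds when the network of $n$ agents is
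bidirectional and connected in each round.

We give a short, self-contained proof of both theorems under the same
assumptions. It expands one sum of squares and applies the Cauchy--Schwarz
inequality along one path. It needs no eigenvalues, and it treats the rounds in
which agents learn like any other round. For MaxWeight it gives the better bound
$2n^3\lceil\log_2(1/\eps)\rceil$. For MaxMetropolis it gives
$\lceil 3n^4\ln n+n^3\ln(1/\eps)\rceil$, and a separate example shows that this
is tight up to a constant factor for large even $n$.
\end{abstract}

\section{Introduction}

\subsection{Averaging over changing networks}

Consider $n$ agents, each holding a real input, that exchange messages over
links that may change from one round to the next. In the \emph{consensus}
problem, their estimates must converge to a common value in the range of the
inputs. In \emph{average consensus}, this value must be the mean of the inputs.

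The usual method has each agent move its estimate towards those of its
neighbors, with weights that depend on degrees. Changing links create two
difficulties. The EqualNeighbor rule, where an agent takes the plain average of
the values it receives, may need exponentially many rounds~\cite{OT13}. The
Metropolis rule~\cite{XBL05} is fast, but asks each agent to announce a degree
that it will only discover at the end of the round.

Charron-Bost and Lambein-Monette~\cite{CL20} overcome both difficulties by using
each agent's \emph{largest degree so far}. Their two main theorems concern
networks that are bidirectional and connected in each round. They state that the
resulting algorithms, MaxWeight for consensus and MaxMetropolis for average
consensus, reach relative error $\eps$ in $O(n^4\log(n/\eps))$ rounds.

\subsection{Contribution}

We derive both theorems, for the same algorithms and the same networks, from
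the sum
\[
  \sum_{i,j} C_{ij}\,(u_i-v_j)^2 ,
\]
where $C$ holds the weights of a round and $v$ the estimates before that round.
Expanding the squares relates this sum to the progress made in the round.
Keeping only the terms along one path bounds it from below.

The proofs in~\cite{CL20} rest on a general convergence theorem for convex
rules, on Perron--Frobenius theory and the spectral theorem, and on an imported
spectral gap bound. The rounds in which some agent learns a larger degree then
require further work: a comparison of weighted variances for MaxWeight, and a
spectral radius estimate for MaxMetropolis. Two observations let us dispense
with all of these.

For MaxWeight, we measure how far the estimates lie \emph{inside} a fixed
interval. Giving more weight to an agent can only increase this quantity, so
learning costs nothing, and the bound improves by a factor of $n$. For
MaxMetropolis, we take $u$ to be the new estimate vector \emph{rescaled to the
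length of the old one}. The negative self-weights of that algorithm then
contribute a single error term, which the triangle inequality controls.

\subsection{Related works}

Bounding a sum of squared differences by the Cauchy--Schwarz inequality along a
path goes back at least to Landau and Odlyzko~\cite{LO81}. Quadratic potentials
give polynomial bounds over dynamic networks when all the update matrices share
a stationary distribution; see Nedi\'c et al.~\cite{NOOT09},
Chazelle~\cite{Cha11}, Olshevsky and Tsitsiklis~\cite{OT13}, and
Charron-Bost~\cite{CB20}, whose spectral bound is the one used in~\cite{CL20}.
Moumeni~\cite{Mou24} studies the related setting of Markov chains with
non-decreasing invariant measures.

The argument closest to our Section~\ref{sec:squares} is that of Chazelle and
Karntikoon~\cite[Lemmas~3.5 and~3.6]{CK24}. For non-negative weights and a fixed
stationary distribution, they write the drop in variance as the above sum, with
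$u$ the vector of new estimates, and they bound each link using a self-loop.
Our Lemma~\ref{lem:path} is this argument with $u$ left arbitrary. What we add
is its use with growing and with negative weights, through the two observations
above.

From~\cite{CL20} we keep the lower bound on the MaxMetropolis self-weights, and
the idea of charging overshoots to a telescoping product of degree ratios. The
explicit MaxMetropolis estimate in that paper already has the same order as
ours. Its authors returned to average consensus in a conference
paper~\cite{CL22}; our comparisons of proofs refer to~\cite{CL20}.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:squares}
contains our only lemma. The two theorems are proved in Sections~\ref{sec:mw}
and~\ref{sec:mm}, with no appeal to outside results. Section~\ref{sec:lower},
on which nothing else depends, gives lower bounds, and
Section~\ref{sec:discussion} concludes.

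\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical toolbox}

We write $[n]=\{1,\dots,n\}$, and use $\langle\cdot,\cdot\rangle$ and
$\norm{\cdot}$ for the usual inner product and norm on $\R^n$. The
\emph{diameter} of a vector is $\diam v=\max_i v_i-\min_i v_i$. If the entries
of $v$ sum to zero, then
\begin{equation}\label{eq:norms}
  \tfrac12\diam v\;\le\;\norm{v}\;\le\;\tfrac{\sqrt n}{2}\diam v .
\end{equation}
The left inequality holds because $|v_i|\le\norm v$. For the right one, let $c$
be the midpoint of the range of $v$, and note that
$\norm{v}^2+nc^2=\sum_i(v_i-c)^2\le n(\diam v)^2/4$.

\subsection{Computing model}

The model is that of~\cite{CL20}. There are $n\ge2$ agents, and agent $i$ starts
from its input $x_i(0)=\mu_i$. In round $t\ge1$, it broadcasts a message, hears
from its neighbors in a directed graph $([n],E(t))$, and outputs an estimate
$x_i(t)$. We denote by $\G$ the class of graph sequences with the following
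property.

\begin{assumption}
Every graph $([n],E(t))$ is connected, has a self-loop at each vertex, and is
bidirectional: $(i,j)\in E(t)$ if and only if $(j,i)\in E(t)$.
\end{assumption}

Let $N_i(t)$ be the set of neighbors of $i$ in round $t$, including $i$ itself,
and let $d_i(t)=|N_i(t)|$. In both algorithms, agent $i$ maintains
\[
  q_i(0)=2,\qquad q_i(t)=\max\{q_i(t-1),\,d_i(t)\} .
\]
Thus $q_i(t)$ is non-decreasing in $t$, and $d_i(t)\le q_i(t)\le n$.

For $0<\eps<1$, the \emph{convergence time} $T_n(\eps)$ of an algorithm is the
first round from which $\diam x(t)\le\eps\diam\mu$ always holds, in the worst
case over all inputs and all $n$-agent sequences in $\G$. For both algorithms,
adding a constant to the inputs adds the same constant to all estimates, so we
may choose the origin freely.

\section{A sum of squares along the links}\label{sec:squares}

Let $C$ be a real symmetric matrix with row sums $m_1,\dots,m_n$. Its entries
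may have any sign. For all $u,v\in\R^n$, expanding the squares gives
\begin{equation}\label{eq:identity}
  \sum_{i,j}C_{ij}(u_i-v_j)^2
  =\sum_i m_i\,(u_i^2+v_i^2)-2\langle u,Cv\rangle .
\end{equation}
The left-hand side will be bounded with the next lemma.

\begin{lemma}\label{lem:path}
Let $([n],E)$ be a connected bidirectional graph with a self-loop at each
vertex. For all $u,v\in\R^n$,
\[
  \sum_{(i,j)\in E}(u_i-v_j)^2\;\ge\;\frac{(\diam v)^2}{2n}.
\]
\end{lemma}

\begin{proof}
Take a simple path $i_0,\dots,i_\ell$ from a vertex where $v$ is smallest to one
where it is largest. Then
\[
  \diam v=\sum_{k=0}^{\ell-1}
  \Bigl[(u_{i_k}-v_{i_k})-(u_{i_k}-v_{i_{k+1}})\Bigr].
\]
These $2\ell<2n$ differences belong to distinct edges $(i_k,i_k)$ and
$(i_k,i_{k+1})$ of $E$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{The MaxWeight algorithm}\label{sec:mw}

In the MaxWeight algorithm, agent $i$ broadcasts its estimate, updates $q_i$
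from the number of messages received, and sets
\begin{equation}\label{eq:mw}
  x_i(t)=x_i(t-1)+\frac1{q_i(t)}\sum_{j\in N_i(t)}
  \bigl(x_j(t-1)-x_i(t-1)\bigr).
\end{equation}

\begin{theorem}\label{thm:mw}
Over the class $\G$, the MaxWeight algorithm solves consensus, with
\[
  T_n(\eps)\le 2n^3\lceil\log_2(1/\eps)\rceil .
\]
In particular, $T_n(\eps)=O(n^4\log(n/\eps))$.
\end{theorem}

\begin{proof}
Write $D(t)=\diam x(t)$. Rule~\eqref{eq:mw} reads
$q_i(t)x_i(t)=\sum_jC_{ij}x_j(t-1)$, where $C_{ii}=q_i(t)-d_i(t)+1\ge1$, and
where, for $j\ne i$, the entry $C_{ij}$ is $1$ if $j\in N_i(t)$ and $0$
otherwise. The matrix $C$ is symmetric and non-negative, with row sums $q_i(t)$.
The update is therefore convex, and the intervals
$[\min_i x_i(t),\max_i x_i(t)]$ are nested. Moreover, \eqref{eq:identity} and
Lemma~\ref{lem:path}, with $u=x(t)$ and $v=x(t-1)$, give
\begin{equation}\label{eq:mwdrop}
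  \sum_i q_i(t)\bigl(x_i(t-1)^2-x_i(t)^2\bigr)
  =\sum_{i,j}C_{ij}(u_i-v_j)^2\;\ge\;\frac{D(t-1)^2}{2n}.
\end{equation}

Fix $s\ge0$, let $r=D(s)/2$, and choose the origin so that the entries of $x(s)$
lie in $[-r,r]$. They stay there for all $t\ge s$, so
\[
  V(t)=\sum_i q_i(t)\bigl(r^2-x_i(t)^2\bigr)
\]
is a sum of non-negative terms, and is at most $n^2r^2$. We pass from $V(t-1)$
to $V(t)$ by updating the $q_i$, which cannot decrease the sum, and then the
$x_i$, which adds at least $D(t-1)^2/(2n)$ by~\eqref{eq:mwdrop}. Since $D$ is
non-increasing, $k$ rounds give
\[
  k\,\frac{D(s+k)^2}{2n}\;\le\;V(s+k)-V(s)\;\le\;\frac{n^2D(s)^2}{4}.
\]
With $k=2n^3$, this says that $D(s+k)\le D(s)/2$, and the time bound follows.
In particular, the nested intervals shrink to a point, which lies in the range
of the inputs.
\end{proof}

\section{The MaxMetropolis algorithm}\label{sec:mm}

In the MaxMetropolis algorithm, agent $i$ broadcasts both $x_i(t-1)$ and
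$q_i(t-1)$, and sets
\begin{equation}\label{eq:mm}
  x_i(t)=x_i(t-1)+\sum_{j\in N_i(t)}
  \frac{x_j(t-1)-x_i(t-1)}{\max\{q_i(t-1),q_j(t-1)\}}
\end{equation}
before updating $q_i$. The denominators are one round out of date, so an agent
may give a negative weight to its own estimate.

\begin{theorem}\label{thm:mm}
Over the class $\G$, the MaxMetropolis algorithm solves average consensus, with
\[
  T_n(\eps)\le\bigl\lceil 3n^4\ln n+n^3\ln(1/\eps)\bigr\rceil .
\]
In particular, $T_n(\eps)=O(n^4\log(n/\eps))$.
\end{theorem}

\begin{proof}
Rule~\eqref{eq:mm} multiplies the estimate vector by a symmetric matrix whose
rows sum to $1$, so it preserves the mean. We take this mean as the origin. Let
$\gamma=1/n^3$ and $Q(t)=\prod_i q_i(t)$. We show that $\norm{x(t)}/Q(t)^3$
shrinks by a factor $1-\gamma$ in every round.

Fix a round $t$, with matrix $A$. Write $x=x(t-1)$, $y=x(t)=Ax$, and
$\rho=Q(t)/Q(t-1)\ge1$. We may assume that $x\ne0$. Off the diagonal,
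$A_{ij}\ge1/n$ if $(i,j)\in E(t)$, and $A_{ij}=0$ otherwise. On the diagonal,
since $d_i(t)\le q_i(t)\le\rho\,q_i(t-1)$,
\[
  A_{ii}\;\ge\;1-\frac{d_i(t)-1}{q_i(t-1)}\;\ge\;\frac1n-(\rho-1).
\]

Choose $u$ with $\norm u=\norm x$ and $\langle u,y\rangle=\norm x\norm y$; that
is, rescale $y$, or take $u=x$ if $y=0$. Then $\norm{u-x}\le2\norm x$, and
\begin{align*}
  2\norm x^2-2\norm x\norm y
  &=\sum_{i,j}A_{ij}(u_i-x_j)^2
     &&\text{by \eqref{eq:identity}}\\
  &\ge\frac1n\sum_{(i,j)\in E(t)}(u_i-x_j)^2-(\rho-1)\norm{u-x}^2\\
  &\ge2\gamma\norm x^2-4(\rho-1)\norm x^2
     &&\text{by Lemma~\ref{lem:path} and \eqref{eq:norms}.}
\end{align*}
Dividing by $2\norm x^2$ and using $\gamma\le1/3$, we obtain the claimed
contraction:
\begin{equation}\label{eq:step}
  \frac{\norm y}{\norm x}\;\le\;1-\gamma+2(\rho-1)
  \;\le\;(1-\gamma)\bigl(1+3(\rho-1)\bigr)\;\le\;(1-\gamma)\rho^3 .
\end{equation}

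As $Q(t)/Q(0)\le(n/2)^n$, it follows that
$\norm{x(t)}\le(n/2)^{3n}e^{-\gamma t}\norm\mu$ for all $t$. Hence every
estimate converges to the mean. By~\eqref{eq:norms}, and since
$\sqrt n\le 2^{3n}$,
\[
  \diam x(t)\le n^{3n}e^{-t/n^3}\diam\mu ,
\]
which gives the time bound.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Over a fixed graph, MaxWeight coincides with the EqualNeighbor rule. Olshevsky
and Tsitsiklis~\cite[Corollary~5.2]{OT11} show that this rule needs
$\Omega(n^3\log(1/\eps))$ rounds on some connected $n$-vertex graphs. Their
input is an eigenvector, so their bound holds for the diameter as well. Thus
Theorem~\ref{thm:mw} has the optimal order for $\eps\le1/2$.

For MaxMetropolis, the factor $n^{3n}$ may look wasteful, but the estimates can
really grow by a factor $n^{\Omega(n)}$.

\begin{proposition}
There is a constant $c>0$ such that, for all large enough even $n$ and all
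$0<\eps<1$, the convergence time of MaxMetropolis over $\G$ is at least
$c\,\bigl(n^4\ln n+n^3\ln(1/\eps)\bigr)$.
\end{proposition}

\begin{proof}
Let $n=2m$, and group the agents into pairs $\{p,\bar p\}$ with $p\in[m]$. The
inputs are $\mu_1=1$, $\mu_{\bar1}=-1$, and $0$ elsewhere. All graphs below have
self-loops, and by a link we mean an edge between distinct agents. The graph
$H_p$ links both agents of pair $p$ to all agents of the other pairs. The graph
$H'_p$ is $H_m$ together with the links $\{p,p+1\}$ and
$\{\bar p,\overline{p+1}\}$. Let $k=\lfloor m/2\rfloor$. For $p=1,\dots,k-1$,
\emph{stage} $p$ consists of one round of $H_p$ followed by $m$ rounds
of~$H'_p$.

By symmetry, $q_{\bar p}=q_p$ and $x_{\bar p}=-x_p$ throughout. So if agent $i$
is linked to both agents of another pair, the two links have the same weight
$w$, and together they add $-2wx_i$ to its estimate. We claim that, for
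$1\le p\le k$, after $p-1$ stages,
\[
  |x_p|\ge n^{(p-1)/2},\qquad x_j=0\quad(p<j\le m),\qquad
  q_j\le4\quad(p\le j<m).
\]
This holds for $p=1$. During stage $p$, the agents $j$ with $p<j<m$ have degree
at most $4$. Those with $p+1<j\le m$ are linked only to whole pairs, and stay
at~$0$. It remains to follow $x_p$ and $x_{p+1}$.

The round of $H_p$ leaves $x_{p+1}=0$, and multiplies $x_p$ by $1-\sigma$, where
$\sigma$ is the total weight of the links of $p$. At least $2(m-1-p)\ge m-2$ of
these links have weight at least $1/4$, so $|1-\sigma|\ge(m-6)/4$.

In the rounds of $H'_p$, the three links of $p$ have weight $w=1/(n-1)$. So do
those of $p+1$, except for its links to pair $m$ in round $2$ of the execution,
when $x_{p+1}=0$ and they contribute nothing. Each of these rounds thus
multiplies $x_p+x_{p+1}$ by $1-2w$, and $x_p-x_{p+1}$ by $1-4w$. After $m$ of
them, $x_{p+1}$ equals the starting value of $x_p$ times
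\[
  \tfrac12\bigl((1-2w)^m-(1-4w)^m\bigr),
\]
which tends to $\tfrac12(e^{-1}-e^{-2})>1/10$ as $n$ grows. For large $n$, the
gain over the stage is at least $(m-6)/40\ge\sqrt n$, and the claim follows.

After the last stage, use the complete graph for one round, say round $t_0$. As
with $H_k$, this multiplies $|x_k|$ by at least $(m-6)/4\ge1$. For large $n$, we
now have $\max_i x_i(t_0)\ge n^{n/9}$, and $q_i=n$ for all $i$.

Renumber the agents by decreasing estimate, and use the path $1,2,\dots,n$ in
all later rounds. Every link has weight $1/n$. The update matrix is symmetric,
and has the eigenvector $\varphi_j=\cos\bigl((j-\frac12)\pi/n\bigr)$ with
eigenvalue
\[
  \lambda=1-\tfrac2n\bigl(1-\cos\tfrac\pi n\bigr)
  \ge1-\pi^2/n^3\ge e^{-20/n^3}.
\]
Since the values in $x(t_0)$ are symmetric about $0$, every product
$\varphi_jx_j(t_0)$ is non-negative, and
$\langle\varphi,x(t_0)\rangle\ge2\varphi_1x_1(t_0)\ge n^{n/9}$. The estimates
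have mean zero, so for all $s\ge0$,
\[
  n\diam x(t_0+s)\ge\langle\varphi,x(t_0+s)\rangle
  \ge e^{-20s/n^3}\,n^{n/9}.
\]
As $\diam\mu=2$, we conclude that
$T_n(\eps)\ge\frac{n^3}{20}\ln\bigl(n^{n/9-1}/(2\eps)\bigr)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proofs also give bounds in terms of the largest degrees
$q_i^*=\max_t q_i(t)$ of an execution, as do those of~\cite{CL20}. For
MaxWeight, $V(t)\le r^2\sum_i q_i^*$, so the diameter halves every
$2n\sum_i q_i^*$ rounds. For MaxMetropolis, $Q(t)/Q(0)\le\prod_i(q_i^*/2)$, so
the relative error is at most $\eps$ as soon as
\[
  t\ge n^3\Bigl(3\sum_i\ln(q_i^*/2)+\tfrac12\ln n+\ln(1/\eps)\Bigr).
\]
The constant $3$ is only a convenience: by Bernoulli's inequality,
\eqref{eq:step} holds with $2/(1-\gamma)$ in its place.

The two algorithms received the same bound in~\cite{CL20}, but they pay
different prices for learning. MaxWeight has, up to a constant factor, the
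worst-case convergence time of EqualNeighbor over a fixed graph. MaxMetropolis
acts on outdated degrees in order to preserve the mean, and this can cost it
$\Theta(n^4\log n)$ further rounds.

\end{document}
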